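# STRONGLY POLYNOMIAL ALGORITHMS FOR GENERALIZED NETWORKS WITH A FIXED NUMBER OF LINEAR CRITERIA OR SIDE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Geoffrion showed how to maximize a utility function of two criteria by sweeping through their weighted sums. The sweep can require exponentially many pivots. We show how to avoid it when a fixed number $p$ of linear criteria are given on a polytope, and the utility is quasiconcave, upper semicontinuous, and described by polynomial inequalities of fixed degree. After one preliminary linear program per variable, we find at most $p+1$ feasible points whose convex hull contains an exact optimum. The number of arithmetic operations is polynomial in the number of data and in the largest straight line complexity of a *single* weighted-sum problem. The main tool is a new path-following algorithm that uses its cost vector only through the signs of linear forms.

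The method is strongly polynomial on generalized flow polytopes and on polytopes with two variables per inequality. As a consequence, for each fixed $k$, a rational linear program is solvable in strongly polynomial time whenever the deletion of $k$ rows, or of $k$ columns, leaves at most two nonzero entries in every column or at most two in every row.

---

We consider programs of the form

$$(1)\qquad \underset{x\in X}{\text{Maximize}}\quad h(f_1(x),\dots,f_p(x)),$$

where $X$ is a polytope, the criteria $f=(f_1,\dots,f_p)$ are linear, and $h$ is quasiconcave. The value $-\infty$ is allowed for $h$, so (1) includes linear programs with side constraints. Associated with (1) is the weighted-sum problem

$$(P\lambda)\qquad \underset{x\in X}{\text{Maximize}}\quad \lambda\cdot f(x),\qquad \lambda\in E^p .$$

Our object is to bound the work of solving (1) exactly in terms of the work of solving $(P\lambda)$ for one weight vector, independently of the magnitudes of the data. Theorem 1 gives an algorithm for $(P\lambda)$ that can be run before $\lambda$ is known. Theorem 2 applies it to (1), for fixed $p$ and under the assumptions on $h$ stated in the abstract. Theorems 3 and 4 draw the consequences for generalized networks.

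An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the number of data, and every number it computes has binary length polynomial in that of the input. Rational numbers are given as pairs of integers.

## Motivation

The method of Geoffrion [7] rests on the expectation that a bi-criterion program is little harder than one weighted-sum problem. His algorithms for linear criteria do not guarantee this. They visit efficient vertices in succession, and even ordinary network flow problems can have exponentially many [13]. Bisection on the weight is polynomial, but its operation count depends on the length of the data.

The standard remedy is the parametric search of Megiddo [10], extended to any fixed number of parameters by Norton, Plotkin and Tardos [11] and by Cohen and Megiddo [3]. It needs an algorithm for $(P\lambda)$ that only adds costs, multiplies them by constants, and compares them. Toledo [15] also permits polynomials of fixed degree. Together with the algorithm of Tardos [14], parametric search settles the case of constraint matrices with small integer entries.

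Generalized networks, whose arcs multiply the flow by arbitrary gains, lie outside this class, although side constraints on them have long been studied [8]. The first strongly polynomial algorithm for minimum cost generalized flow is due to Dadush, Koh, Natura, Olver and Végh [5]. They bound the *straight line complexity* of the central path and apply the interior point method of Allamigeon, Dadush, Loho, Natura and Végh [2]. That method repeatedly solves linear systems whose matrices depend on the costs, so it does not meet the requirements above. Nor can the bound of [5] be applied to the enlarged program, since one side constraint destroys the network structure.

We remove this obstacle for all polytopes at once, by following the central path with an algorithm that is linear in the costs. To our knowledge, Theorems 3 and 4 are new already for two criteria and for one side constraint.

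Several ingredients are borrowed. The long step in Lemma 3 is a tableau counterpart of the layered least squares steps of Vavasis and Ye [16] and of [2]. The count in Lemma 5 parallels a singular value argument in [2]. The choice of bases by volume goes back at least to Knuth [9], and Algorithm 2 is a version of the search in [3, 11]. Dadush, Kober and Koh [4] relate straight line complexity to circuit augmentation. The new element is a way to take both short and long steps without multiplying or dividing two quantities that depend on the costs.

## DEVELOPMENT

Let $X=\{x\in E^n: Ax=b,\ x\ge 0\}$ be nonempty and bounded, where $A$ has independent rows, and let $W$ be the row space of $A$. We write $(P\lambda)$ as the minimization of $c\cdot x$, where $c$ depends linearly on $\lambda$. Let $c^*$ be the optimal value, and for $g>0$ put

$$(2)\qquad M_j(g)=\max\{x_j: x\in X,\ c\cdot x\le c^*+g\}.$$

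These functions form the *max central path* of [2]. Each is piecewise linear, concave, nonnegative and nondecreasing. Hence $M_j(g)/g$ is nonincreasing.

Call an interval $I\subseteq(0,\infty)$ **straight** if the indices can be divided into two classes:

- *steady* indices, for which $M_j(g)$ varies on $I$ by a factor of at most 2;
- *fading* indices, for which $M_j(g)/g$ varies on $I$ by a factor of at most 2.

Let $S(c)$ be the least number of straight intervals that cover $(0,\infty)$. Up to factors polynomial in $n$, this is the straight line complexity of [2]. It is shown there to govern the number of segments needed to follow the central path within a wide neighborhood.

We assume that the $n$ **ranging problems** $u_j=\max\{x_j:x\in X\}$ have been solved. They do not involve the criteria. Thus we have maximizers $x^j$, and dual solutions in the form of vectors $d^j\in W$ that dominate the $j$-th unit vector and satisfy $d^j\cdot x=u_j$ on $X$.

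Delete the variables with $u_j=0$, and any rows that become redundant. If no variable remains, there is nothing to solve. Otherwise $\bar x=\frac1n\sum_j x^j\in X$ and $\bar s=\sum_j d^j/u_j\in W$ satisfy

$$(3)\qquad \bar x_j\ge u_j/n,\qquad \bar s_j\ge 1/u_j,\qquad \bar s\cdot\bar x=n .$$

An algorithm is **linear in $c$** if it learns about $c$ only by asking for the signs of linear forms in $c$. It stores ordinary numbers, and it stores linear forms by their coefficients. Its output consists of ordinary numbers. All cost vectors that give the same answers therefore receive the same output.

**Theorem 1:** Given the solutions of the ranging problems, an algorithm linear in $c$ finds a minimizer of $c\cdot x$ over $X$ with $\mathrm{poly}(n)\,S(c)$ arithmetic operations and sign questions. If $A$, $b$ and the ranging solutions are rational, of total length $L$, then all stored numbers have length at most $\mathrm{poly}(L)\,S(c)$.

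The rest of this section supplies the lemmas for the proof.

### The scaled tableau

A **state** is a pair $(s,\mu)$ with $s\in c+W$, $s>0$ and $\mu>0$. The coordinates $s_j$ and the scalar $\mu$ are stored as linear forms in $c$. Note that $s\cdot x-c\cdot x$ is constant on $X$.

Put $w_j=\mu/s_j$. This ratio is not stored, but it can be compared with any number $\omega$ by asking for the sign of $\mu-\omega s_j$. For a solution $x$ of $Ax=b$, write $z_j=x_j/w_j$. A **companion** of the state is a strictly positive $x\in X$. The state is **tame** if it has a companion with $1/4\le z_j\le 2$ for all $j$. Companions are needed only in the analysis.

Let $B$ be a basis and $N$ its complement. Let $T=A_B^{-1}A$, with rows $T_i$ for $i\in B$, and put

$$\beta=A_B^{-1}b,\qquad \bar c=c-\sum_{i\in B}c_iT_i .$$

The **scaled entries** of the tableau are

$$t_{ij}=T_{ij}\frac{w_j}{w_i}=\frac{T_{ij}s_i}{s_j},\qquad \hat b_i=\frac{\beta_i}{w_i}=\frac{\beta_is_i}{\mu},\qquad \hat c_j=\frac{\bar c_j}{s_j}.$$

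Each is a ratio of linear forms with positive denominator, so each can be compared with a number. The equations $Tx=\beta$ and $s=\bar c+\sum_{i\in B}s_iT_i$ become

$$(4)\qquad z_i+\sum_{j\in N}t_{ij}z_j=\hat b_i\quad(i\in B),$$

$$(5)\qquad 1-\sum_{i\in B}t_{ij}=\hat c_j\quad(j\in N).$$

For $\alpha\ge1$, call $B$ **$\alpha$-balanced** if all $|t_{ij}|\le\alpha$. Define

$$\mathrm{vol}(B)=|\det A_B|\prod_{i\in B}w_i .$$

For any other basis $B'$, the ratio $\mathrm{vol}(B')/\mathrm{vol}(B)$ is the absolute value of a minor of $(t_{ij})$. In particular, exchanging $i$ for $j$ multiplies the volume by $|t_{ij}|$. Also, an $\alpha$-balanced basis has at least $(\alpha n)^{-n}$ times the largest volume.

**Lemma 1:** At any state, a procedure linear in $c$ finds a 2-balanced basis in $\mathrm{poly}(n)$ steps.

**Proof:** Perform Gaussian elimination on the rows of $A$ in order. In the current row $(a_j)$, pivot on an index that maximizes $|a_j|/s_j$, and clear that column from the later rows. This requires only comparisons of $|a_j|s_l$ with $|a_l|s_j$.

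If column $j$ of the resulting matrix is multiplied by $w_j$, and each row is then divided by its pivot, all entries have absolute value at most 1 and the pivot minor is $\pm1$. The pivot columns therefore have at least $n^{-n}$ times the largest volume.

Now exchange $i$ for $j$ as long as some $|t_{ij}|>2$. Each exchange more than doubles the volume, so there are at most $n\log_2n$ exchanges. ∎

### Centering

For $i\in B$ put $r_i=1+\sum_{j\in N}t_{ij}-\hat b_i$. A state is **centered** with basis $B$ if $B$ is 2-balanced and all $|r_i|\le 1/2$. In that case the solution of (4) with $z_j=1$ on $N$ has $z_i=1-r_i\in[1/2,3/2]$ on $B$. We call it the *standard companion*. Thus centered states are tame.

**Lemma 2:** Suppose that a state has a companion for which

$$\Phi=\sum_j(z_j-1-\ln z_j)$$

is at most $\Phi_0$. Then a procedure linear in $c$ finds a centered state with the same $\mu$ in at most $1+256n\Phi_0$ rounds of $\mathrm{poly}(n)$ steps each.

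**Proof:** In each round, obtain a 2-balanced basis from Lemma 1. Approximate every $t_{ij}$ to within $1/(8n)$ by bisection of $[-2,2]$. This gives numbers $q_i$ within $1/8$ of $1+\sum_{j\in N}t_{ij}$. If $|q_i-\hat b_i|\le 3/8$ for all $i$, the state is centered.

Otherwise we have found an $i$ with $|r_i|>1/4$, and we know the sign $\sigma$ of $r_i$. Replace $s$ by

$$s+\sigma\tau s_iT_i,\qquad \tau=\frac1{32n}.$$

This vector lies in $c+W$ and consists of linear forms. Keeping the companion fixed, both $s_j$ and $z_j$ are multiplied by $1+\sigma\tau t_{ij}>0$. By (4) and the inequality $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the change in $\Phi$ is

$$\sigma\tau\hat b_i-\sum_{j=1}^n\ln(1+\sigma\tau t_{ij})\le-\tau|r_i|+4n\tau^2\le-\frac1{256n}.$$

Since $\Phi\ge0$, the bound follows. ∎

### Jumps

Put $\varepsilon=1/(100n^2)$. At a centered state with basis $B$, form a graph on the indices and two further nodes, $0$ and $\infty$. Associate $t_{ij}$ with the pair $\{i,j\}$, $\hat b_i$ with $\{0,i\}$, and $\hat c_j$ with $\{j,\infty\}$, where $i\in B$ and $j\in N$. A pair is an edge when its entry exceeds $\varepsilon$ in absolute value.

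Let $J$ be the set of indices connected to $0$ by a path, and $K$ the set of the other indices. The **rising entries** are

$$\hat b_i\ \ (i\in B\cap K),\qquad t_{ij}\ \ (i\in B\cap K,\ j\in N\cap J),\qquad \hat c_j\ \ (j\in N\cap J).$$

A long step should multiply $\mu$ and the $s_j$, $j\in J$, by a common factor that depends on $c$. This is not a linear operation. The proof below makes it one by using the paths from node $0$ to replace each $w_j$, $j\in J$, by an ordinary number.

**Lemma 3:** Let $(s,\mu)$ be centered with basis $B$.

A. Every index is connected to $0$ or to $\infty$.

B. If $\infty$ is not connected to $0$, a procedure linear in $c$, called a **jump**, finds in $\mathrm{poly}(n)$ steps either a minimizer of $c\cdot x$ or a tame state $(s',\mu')$ with $\mu'\le\mu$. In the latter case $B$ is 3-balanced at the new state, and one of the rising entries, evaluated there, exceeds $\varepsilon/2$ in absolute value.

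**Proof:** Throughout, $z$ refers to the standard companion.

Suppose that a component $C$ contains neither $0$ nor $\infty$. Add (4) for $i\in C\cap B$ and (5) for $j\in C\cap N$. The terms $t_{ij}$ with both indices in $C$ cancel. All other entries that occur have absolute value at most $\varepsilon$. Hence

$$\tfrac12\le\sum_{j\in C}z_j\le(n^2+n)\varepsilon,$$

which is false. This proves A.

For B, we first find numbers $\omega_j$ with

$$w_j\le\omega_j\le(1+\varepsilon)w_j\qquad(j\in J).$$

If $i$ is adjacent to $0$, then $\varepsilon<|\hat b_i|\le3n$ by (4). So $w_i$ lies between $|\beta_i|/(3n)$ and $|\beta_i|/\varepsilon$, and $O(\log 2n)$ bisections produce $\omega_i$. If $\{i,j\}$ is an edge, then $\varepsilon<|T_{ij}|w_j/w_i\le2$. An estimate at either end thus confines the value at the other end to a known interval whose endpoints have ratio at most $4/\varepsilon$, and we bisect again. Proceeding along a spanning tree gives all the $\omega_j$. Write $\kappa_j=w_j/\omega_j$.

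Let $\mu'$ be $1/(2\varepsilon)$ times the largest of the forms

$$|\beta_i|s_i,\qquad |T_{ij}|\omega_js_i,\qquad |\bar c_j|\omega_j,$$

taken over the positions of the rising entries, or zero if there are none. After division by $\mu$, these forms equal $|\hat b_i|$, $|t_{ij}|/\kappa_j$ and $|\hat c_j|/\kappa_j$.

Let $\rho$ be the largest absolute value of a rising entry (zero if there are none), and put $\theta=\mu'/\mu$. No rising entry belongs to an edge, so $\rho\le\varepsilon$. It follows that

$$(6)\qquad 0\le\theta\le1,\qquad \varepsilon\theta\le\rho\le2\varepsilon\theta .$$

Define $s'\in c+W$ by its basic coordinates, and a solution $x'$ of $Ax'=b$ by its nonbasic coordinates:

$$s'_i=\begin{cases}\mu'/\omega_i&i\in B\cap J\\ s_i&i\in B\cap K,\end{cases}\qquad\quad x'_j=\begin{cases}\omega_j&j\in N\cap J\\ \theta w_j&j\in N\cap K.\end{cases}$$

The vector $s'=\bar c+\sum_{i\in B} s'_iT_i$ consists of linear forms. With $\eta=4n\varepsilon\le1/25$, we claim that

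$$(7)\qquad |s'_j/s_j-\theta|\le\eta\theta,\qquad |x'_j/w_j-z_j|\le\eta\qquad(j\in J),$$

$$(8)\qquad |s'_j/s_j-1|\le\eta,\qquad |x'_j/w_j-\theta z_j|\le\eta\theta\qquad(j\in K).$$

For the prescribed coordinates this is immediate. For the others, (4) and (5) give

$$\begin{aligned}
j\in N\cap J:&\quad \frac{s'_j}{s_j}-\theta=(1-\theta)\Big(\hat c_j+\sum_{i\in B\cap K}t_{ij}\Big)+\theta\sum_{i\in B\cap J}(\kappa_i-1)t_{ij},\\
j\in N\cap K:&\quad \frac{s'_j}{s_j}-1=\sum_{i\in B\cap J}(\theta\kappa_i-1)t_{ij},\\
i\in B\cap J:&\quad \frac{x'_i}{w_i}-z_i=\sum_{j\in N\cap J}(1-\kappa_j^{-1})t_{ij}+(1-\theta)\sum_{j\in N\cap K}t_{ij},\\
i\in B\cap K:&\quad \frac{x'_i}{w_i}-\theta z_i=(1-\theta)\hat b_i+\sum_{j\in N\cap J}(\theta-\kappa_j^{-1})t_{ij}.
\end{aligned}$$

Every $|t_{ij}|$ is at most 2, and it is at most $\varepsilon$ when one index is in $J$ and the other in $K$. The four right sides are therefore bounded in absolute value by $n\rho+2n\varepsilon\theta$, $n\varepsilon$, $2n\varepsilon$ and $2n\rho$, respectively. With (6), this proves the claim.

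If $\mu'=0$, then (7) and (8) show that $x'\ge0$, $s'\ge0$ and $s'\cdot x'=0$. Hence $x'$ is optimal. Its nonbasic coordinates are the numbers $\omega_j$ and $0$, so it can be computed and returned.

If $\mu'>0$, then $x'$ and $s'$ are positive, and $x'_js'_j/\mu'$ lies between $0.46\cdot0.96$ and $1.54\cdot1.04$. The new state is therefore tame. Apart from a factor between $0.9$ and $1.1$, the scaled entries change as follows:

- an entry $t_{ij}$ with both indices in $J$, or both in $K$, is unchanged;
- an entry $t_{ij}$ with $i\in J$ and $j\in K$ is multiplied by $\theta$;
- each rising entry is divided by $\theta$.

The remaining assertions now follow from (6). ∎

### States within a straight interval

**Lemma 4:** At a tame state, $w_j/4\le M_j(2n\mu)\le4nw_j$ for every $j$.

**Proof:** Let $x$ be a companion that shows the state to be tame, and let $x^*$ be optimal. Then

$$c\cdot x-c^*=s\cdot x-s\cdot x^*\le s\cdot x\le 2n\mu .$$

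Hence $M_j(2n\mu)\ge x_j\ge w_j/4$. If $y\in X$ and $c\cdot y\le c^*+2n\mu$, then

$$s_jy_j\le s\cdot y=s\cdot x+c\cdot(y-x)\le4n\mu ,$$

which gives the upper bound. ∎

Fix a straight interval $I$ and its two classes. A state *lies in* $I$ if $2n\mu\in I$. Put $\Gamma=32n$. By Lemma 4, any two tame states in $I$, with $\theta=\mu'/\mu$, satisfy

$$(9)\qquad \frac1\Gamma\le\frac{w'_j}{w_j}\le\Gamma\ \ (j\text{ steady}),\qquad \frac\theta\Gamma\le\frac{w'_j}{w_j}\le\theta\Gamma\ \ (j\text{ fading}).$$

Count node $0$ as steady and node $\infty$ as fading. A scaled entry is **crossing** if its two nodes belong to different classes. A tame state in $I$ is **critical** if it has a 3-balanced basis with a crossing entry of absolute value greater than $\varepsilon/2$.

**Lemma 5:** A sequence of critical states in $I$, in which each value of $\mu$ is at most half the preceding one, has length $O(n^2\log 2n)$.

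**Proof:** It suffices to consider finite sequences. Put $\delta=\varepsilon/(16n\Gamma^3)$, and set aside the last $\lceil\log_2(1/\delta)\rceil$ terms. Consider any remaining state, with the basis that makes it critical. Let $\chi$ be the largest absolute value of a crossing entry of the form $t_{ij}$, or zero if there is none. We claim that $\chi>\delta$.

Suppose not. Then $|\hat b_i|>\varepsilon/2$ for some fading $i$, or $|\hat c_j|>\varepsilon/2$ for some steady $j$. Evaluate the same tableau at the last state of the sequence, for which $\theta=\mu'/\mu\le\delta$. By (9), the entry in question now exceeds $\varepsilon/(2\Gamma\theta)$ in absolute value.

In its row or column, each noncrossing $|t'_{ij}|$ is at most $3\Gamma^2$, and each crossing one is at most $\Gamma^2\chi/\theta$. Apply (4), with $0<z'_j\le2$, or (5), and multiply by $\theta$. The result is

$$\frac{\varepsilon}{2\Gamma}<6n\Gamma^2\theta+2n\Gamma^2\chi\le8n\Gamma^2\delta=\frac{\varepsilon}{2\Gamma}.$$

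This contradiction proves the claim.

An exchange on an entry attaining $\chi$ gives a second basis. Both bases have volume at least $1/R$ times the largest, where $R=(3n)^n/\delta$. For some $l$, one of them contains $l$ fading indices and the other contains $l+1$.

Let $\mathrm{vol}_l$ be the largest volume of a basis with exactly $l$ fading indices. At the state considered,

$$R^{-1}\le \mathrm{vol}_{l+1}/\mathrm{vol}_l\le R .$$

By (9), between two tame states in $I$ this ratio changes by the factor $\mu'/\mu$, up to a factor $\Gamma^{2n}$. States with the same $l$ therefore have values of $\mu$ within a factor $R^2\Gamma^{2n}$ of each other. Each of the at most $n$ values of $l$ thus accounts for $O(n\log 2n)$ terms. ∎

## EXEMPLARY ALGORITHMS

### One weighted sum with unknown weights

**Algorithm 1**

Step 1. If $c=0$, return $\bar x$. Otherwise put $\mu=2\max_j|c_j|u_j$ and $s=c+\mu\bar s$.

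Step 2. Center the state by Lemma 2.

Step 3. Form the graph. If $\infty$ is not connected to $0$, make a jump. If the jump yields a minimizer, return it.

Step 4. Halve $\mu$ and go to Step 2.

**Proof of Theorem 1:** Every step is linear in $c$. By (3), the initial $s_j/\mu$ lies between $\bar s_j/2$ and $3\bar s_j/2$. The companion $\bar x$ therefore has $z_j\ge1/(2n)$ and $\sum_j z_j\le3n/2$, so $\Phi\le n/2+n\ln 2n$. After Step 4 there is a companion with $1/2\le z_j\le4$, so $\Phi\le2n$. Each iteration thus takes $\mathrm{poly}(n)$ steps.

Consider an iteration whose centered state lies in a straight interval $I$, and which is followed by another such iteration. We show that it contains a critical state.

If its centered state is not critical, no edge of the graph joins the two classes. Then $\infty$ is not connected to $0$. By Lemma 3A, $J$ is exactly the steady class and $K$ the fading class. A jump is made, and all its rising entries are crossing. The state reached lies in $I$, since its value of $\mu$ is between those of two states in $I$. By Lemma 3B, it is critical.

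Since Step 4 halves $\mu$, Lemma 5 allows $O(n^2\log 2n)$ iterations in $I$. The algorithm therefore stops after $O(S(c)\,n^2\log 2n)$ iterations.

It remains to bound the lengths. Each tableau is computed afresh from $A$ and $b$, on numbers of length $\mathrm{poly}(L)$ [6]. Each $\omega_j$ is a product of $O(n)$ tableau entries or their reciprocals, and $O(n)$ rationals of length $O(\log 2n)$. Every update of $(s,\mu,c)$ is consequently multiplication by a matrix of length $\mathrm{poly}(L)$, and this bound does not depend on earlier iterations. If the forms are kept over a common denominator, each update adds only $\mathrm{poly}(L)$ to the length of their coefficients. There are $\mathrm{poly}(n)\,S(c)$ updates. ∎

### A fixed number of criteria

Call $h:E^p\to\mathbb R\cup\{-\infty\}$ **admissible** if it has two properties:

1. Each set $U_\gamma=\{y:h(y)\ge\gamma\}$, $\gamma\in\mathbb R$, is closed and convex.
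2. The relation $h(y)\ge\gamma$ is given by a Boolean formula in polynomial inequalities of fixed degree in $(y,\gamma)$.

Let $q$ be the length of the formula, counting each coefficient as one symbol. Examples are a minimum of affine functions, the product $y_1y_2$ on the nonnegative quadrant, and the ratio $y_1/y_2$ where $y_2$ is at least a positive constant. Each is extended by $-\infty$, and each may be further restricted to a polyhedron. Monotonicity is not required.

Let $S$ be the largest value of $S(c)$ among the problems $(P\lambda)$, $\lambda\in E^p$.

**Theorem 2:** Let $p$ be fixed and $h$ admissible. Given the solutions of the ranging problems, one can find at most $p+1$ points of $X$ whose convex hull contains an optimal solution of (1), with a number of arithmetic operations and comparisons polynomial in $n$, $q$ and $S$. For rational data, all numbers have length polynomial in $S$ and the input length, the ranging solutions included.

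What remains is a problem in a fixed number of variables. It corresponds to the final maximization along an edge in [7].

We use the following consequence of Renegar's decision method [12]. For a fixed number of variables and a fixed degree, the truth of a first-order sentence over the reals can be decided in strongly polynomial time.

For a nonempty set $V\subseteq X$, define

$$Q_\gamma(V)=\{\lambda\in E^p:\ \lambda\cdot y>\lambda\cdot f(x)\ \text{ for all }y\in U_\gamma,\ x\in V\}.$$

This set is convex. It grows with $\gamma$ and shrinks as $V$ grows. For compact $V$, strict separation and the upper semicontinuity of $h$ give

$$(10)\qquad Q_\gamma(V)\ne\emptyset\iff \max\{h(f(x)):x\in\mathrm{conv}\,V\}<\gamma .$$

The next algorithm takes a linear subspace $\Lambda\subseteq E^p$ and returns a finite set $V\subseteq X$.

**Algorithm 2**

Step 1. Put $V=\{\bar x\}$. If $\Lambda=\{0\}$, record $\{0\}$ as a *cell* and return $V$.

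Step 2. Run Algorithm 1 for $(P\lambda)$, with $\lambda\in\Lambda$ unspecified. Each question concerns a linear form $\ell(\lambda)$. If $\ell$ vanishes on $\Lambda$, answer "zero". Otherwise proceed as follows.

 a. Apply Algorithm 2 to $H=\{\lambda\in\Lambda:\ell(\lambda)=0\}$, and add its result $V_H$ to $V$.

 b. Answer "positive" if, for some $\gamma$, the set $Q_\gamma(V_H)$ misses $H$ and contains a point of $\Lambda$ at which $\ell>0$. Otherwise answer "negative".

 c. If no $\lambda\in\Lambda$ agrees with all the answers given in this run, abandon the run and return $V$.

Step 3. Add the output of Algorithm 1 to $V$. Record as a cell the cone of those $\lambda\in\Lambda$ that agree with all the answers. Return $V$.

The point added in Step 3 solves $(P\lambda)$ throughout its cell, and hence on the closure of that cell.

**Lemma 6:** Let $V$ be the set returned for $\Lambda$. If $Q_\gamma(V)$ meets $\Lambda$, then $Q_\gamma(X)$ meets a cell recorded during the call.

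**Proof:** We use induction on $\dim\Lambda$. If $\Lambda=\{0\}$, the hypothesis means that $U_\gamma$ is empty, and then $0\in Q_\gamma(X)$.

In general, let $\lambda\in Q_\gamma(V)\cap\Lambda$. If $Q_\gamma(V_H)$ meets $H$ for some $H$ arising in Step 2, the induction hypothesis applies. Suppose that this never happens. We show that $\lambda$ agrees with every answer.

This is clear for the answer "zero". For any other question, $\lambda\in Q_\gamma(V_H)$, so $\ell(\lambda)\ne0$. If $\ell(\lambda)>0$, the answer is "positive". Suppose that $\ell(\lambda)<0$ but the answer is "positive", with witnesses $\gamma'$ and $\lambda'$. Then the convex set $Q_{\max(\gamma,\gamma')}(V_H)$ contains both $\lambda$ and $\lambda'$ and misses $H$, which is impossible.

The run is therefore completed, and its output solves $(P\lambda)$. Since that output belongs to $V$, we have $\lambda\in Q_\gamma(X)$. ∎

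**Proof of Theorem 2:** Apply Algorithm 2 to $\Lambda=E^p$. By Lemma 6 and (10), $h(f(x))$ has the same maximum on $\mathrm{conv}\,V$ as on $X$.

Because of Step 2c, each run is an initial part of a true run of Algorithm 1. It thus asks at most $F=\mathrm{poly}(n)\,S$ questions. The recursion has depth $p$, so there are $O(F^{p-1})$ runs and points, and $O(F^p)$ questions.

Every run manipulates forms in $c$ exactly as in Theorem 1, and every subspace is defined by at most $p$ of these forms. The tests in Steps 2b and 2c are sentences of polynomial length and fixed degree in $O(p)$ variables. This gives the bounds on operations and lengths.

Finally, delete points from $V$ one at a time, as long as $V$ stays nonempty and the maximum is unchanged. By (10), this too is tested by a sentence of the same kind. By Carathéodory's theorem, at most $p+1$ points remain. ∎

### Generalized networks

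Call a matrix **two-sparse** if it has at most two nonzero entries in every column, or at most two in every row. The first case includes generalized flows with arbitrary gains. We use three published results.

(i) Linear programs with a two-sparse matrix, and their duals, are solvable in strongly polynomial time [5].

(ii) There is a polynomial $\pi$ with the following property [5]. Suppose that $A$ has at most two nonzero entries per column, and that $\min\{c\cdot x:Ax=b,\ x\ge0\}$ and its dual are strictly feasible. Then for each $j$ there is a piecewise linear function $\psi_j$, with at most $\pi(n)$ pieces, such that $M_j/\pi(n)\le\psi_j\le M_j$.

(iii) For any strictly feasible primal-dual pair, let $M_j^*(g)$ be the largest $j$-th slack of a feasible dual solution whose value is within $g$ of the optimum. Then $g\le M_j(g)M_j^*(g)\le2g$ [2].

**Theorem 3:** Let $p$ be fixed, $h$ admissible, and all data rational. Let $X$ be a nonempty polytope defined by finite bounds on the variables and by equations or inequalities with a two-sparse matrix $G$. Then at most $p+1$ points of $X$ whose convex hull contains an optimal solution of (1) can be found in strongly polynomial time.

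**Proof:** The ranging problems are solved by (i). By Theorem 2, it suffices to put $X$ in standard form so that $S(c)\le\mathrm{poly}(n)$ for every $c$. Constants introduced into the criteria by changes of variables are absorbed into $h$.

*Two entries per column.* Shift the lower bounds to zero and add slack variables. For an upper bound $x_j\le v_j$, introduce the equation $x_j+x_j'=v_j$, with $x_j'\ge0$. If $x_j$ occurs in two other rows, substitute $v_j-x_j'$ for it in one of them. Each column still has at most two nonzero entries. After the variables that vanish on $X$ are deleted, $\bar x$ and $\bar s$ show that the primal and dual are strictly feasible. So (ii) applies.

Consider a piece on which $\psi_j(g)=a+a'g$, and recall that $M_j$ is nondecreasing and $M_j/g$ nonincreasing.

- If $a'\le0$, then $M_j$ varies on the piece by a factor of at most $\pi$.
- If $a\le0$, the same is true of $M_j/g$.
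- Otherwise, cut at $g=a/a'$. Then $M_j$ on the left, and $M_j/g$ on the right, vary by a factor of at most $2\pi$.

By monotonicity, each part can be divided into $\lceil\log_22\pi\rceil$ intervals on which the factor is at most 2. Superposing the divisions for all $j$ gives $S(c)\le2n\pi\lceil\log_22\pi\rceil$.

*Two entries per row.* Include the bounds among the rows, and write $X=\{y:Gy\le d\}$. A slack that vanishes on all of $X$ gives an equation in at most two variables. Use these equations to eliminate variables, and discard their rows. This preserves the form of $G$. If no variable remains, $X$ is a point.

Otherwise the slack vector $x=d-Gy$ determines $y$ and ranges over a polytope in standard form with a strictly positive point. For a cost $c$, the dual program is equivalent to

$$\min\{d\cdot s:\ G^{\mathsf T}s=G^{\mathsf T}c,\ s\ge0\}.$$

It is strictly feasible and has at most two nonzero entries per column. By (ii) and the preceding subdivision, polynomially many intervals that are straight for the functions $M_j^*$ cover $(0,\infty)$. On each of them, by (iii), either $M_j/g$ or $M_j$ varies by a factor of at most 4. One further cut per index in each interval makes the intervals straight for the $M_j$. ∎

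## EXTENSIONS

For linear programs we can remove the boundedness assumption. We can also admit additional variables in place of additional constraints.

**Theorem 4:** Fix $k$. Consider rational linear programs whose constraint matrix, not counting bounds on single variables, becomes two-sparse upon deletion of $k$ rows, or upon deletion of $k$ columns. In strongly polynomial time one can find an optimal solution of such a program, or determine that it is infeasible or that it is unbounded.

**Proof:** The rows or columns to be deleted can be found by enumeration.

*Additional rows.* Write the program as the maximization of $f_0$ subject to $f_i\ge e_i$, $1\le i\le k$, and to the remaining constraints. An additional equation counts as two inequalities, which at most doubles $k$.

Clear denominators. Let $\nu$ be the number of variables, let $\Delta\ge1$ bound the absolute values of the data, and put $D=\nu!\,\Delta^\nu$. By Cramer's rule, if the program is feasible it has a feasible point in the box $[-D,D]^\nu$. If it has an optimum, it has one in that box.

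Let $X$ be defined by the remaining constraints and the box. If $X$ is empty, which is decided by (i), the program is infeasible. Otherwise let $h(y)=y_0$ when $y_i\ge e_i$ for all $i\ge1$, and $h(y)=-\infty$ elsewhere. Theorem 3 reduces the boxed program to a linear program in the weights of at most $k+2$ points. This has fixed size and is solved by enumeration.

If it is feasible, repeat the computation with $2D$ in place of $D$. The optimal value is a concave nondecreasing function of the radius of the box. Hence the original program is unbounded exactly when the two values differ.

*Multipliers.* Suppose that the optimal value $\gamma^*$ is finite, and take $X$ with the larger box. For $\lambda\ge0$ with $\lambda_0=1$, put

$$\mathcal L(\lambda)=\max_{x\in X}\lambda\cdot f(x)-\sum_{i\ge1}\lambda_ie_i\ \ge\ \gamma^* .$$

For every $\gamma>\gamma^*$, (10) and Lemma 6 give a point $\lambda\in Q_\gamma(X)$ in a recorded cell. The shape of $U_\gamma$ forces $\lambda\ge0$, and feasibility forces $\lambda_0>0$. After scaling to $\lambda_0=1$, we have $\mathcal L(\lambda)<\gamma$.

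On the closure of each cell, $\mathcal L$ is a known affine function. Minimizing it over each closure, subject to $\lambda\ge0$ and $\lambda_0=1$, is a linear program in a fixed number of variables. The best of the results has $\mathcal L(\lambda)=\gamma^*$.

Some optimal solution lies in the interior of the larger box. It maximizes the Lagrangian locally, and hence also when the box is removed. So $\lambda_1,\dots,\lambda_k$ are optimal multipliers for the original program.

*Additional columns.* In the case of two entries per column, first rewrite the bounds as in Theorem 3. In the case of two entries per row, treat them as rows. The dual program is then two-sparse apart from $k$ rows, and we solve it as above.

If the dual has an optimum, the multipliers of those rows are optimal values of the $k$ additional variables. Fix these values and find the other variables by (i). If the dual is unbounded, the program is infeasible. If the dual is infeasible, repeating the computation with a zero objective distinguishes an infeasible program from an unbounded one. ∎

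In particular, minimum cost generalized flow with any fixed number of arbitrary linear budget constraints is strongly polynomial.

The results have the following limits. The exponents in Theorems 2–4 grow with $p$ or $k$, and we have not tried to make them small. Theorem 4 does not treat additional rows and additional columns together, and the nonlinear criteria of [7] are not covered. For general polytopes $S$ can be exponential in $n$ [1, 2], so Theorem 2 does not give a strongly polynomial algorithm for all linear programs.

## REFERENCES

1. Allamigeon, X., P. Benchimol, S. Gaubert and M. Joswig, "Log-Barrier Interior Point Methods Are Not Strongly Polynomial," *SIAM Journal on Applied Algebra and Geometry*, 2 (2018).
2. Allamigeon, X., D. Dadush, G. Loho, B. Natura and L. Végh, "Interior Point Methods Are Not Worse than Simplex," *Proceedings of FOCS*, 2022.
3. Cohen, E. and N. Megiddo, "Maximizing Concave Functions in Fixed Dimension," in *Complexity in Numerical Optimization*, World Scientific, 1993.
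4. Dadush, D., S. Kober and Z. K. Koh, "On Circuit Diameter and Straight Line Complexity," preprint, 2026.
5. Dadush, D., Z. K. Koh, B. Natura, N. Olver and L. Végh, "A Strongly Polynomial Algorithm for Linear Programs with at Most Two Nonzero Entries per Row or Column," *Proceedings of STOC*, 2024.
6. Edmonds, J., "Systems of Distinct Representatives and Linear Algebra," *Journal of Research of the National Bureau of Standards*, 71B (1967).
7. Geoffrion, A., "On Solving Bi-Criterion Mathematical Programs," Working Paper No. 92, Western Management Science Institute, UCLA, 1965.
8. Hultz, J. and D. Klingman, "Solving Singularly Constrained Generalized Network Problems," *Applied Mathematics and Optimization*, 4 (1978).
9. Knuth, D., "Semi-Optimal Bases for Linear Dependencies," *Linear and Multilinear Algebra*, 17 (1985).
10. Megiddo, N., "Combinatorial Optimization with Rational Objective Functions," *Mathematics of Operations Research*, 4 (1979).
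11. Norton, C., S. Plotkin and É. Tardos, "Using Separation Algorithms in Fixed Dimension," *Journal of Algorithms*, 13 (1992).
12. Renegar, J., "On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Part I," *Journal of Symbolic Computation*, 13 (1992).
13. Ruhe, G., "Complexity Results for Multicriterial and Parametric Network Flows Using a Pathological Graph of Zadeh," *Zeitschrift für Operations Research*, 32 (1988).
14. Tardos, É., "A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs," *Operations Research*, 34 (1986).
15. Toledo, S., "Maximizing Non-Linear Concave Functions in Fixed Dimension," *Proceedings of FOCS*, 1992.
16. Vavasis, S. and Y. Ye, "A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix," *Mathematical Programming*, 74 (1996).
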